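# Half a nat per sample: irrevocable information gathering over many periods without a noise model

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensor watches a data stream for $P$ periods and must irrevocably choose $k$ observations to maximize the information gain of a Gaussian process. We ask what can be guaranteed when nothing is assumed about how the periods differ. The benchmark is the best $k$-sample design within one period, averaged over the periods. For streams fixed in advance with signal-to-noise ratio at most $s$, we give a randomized polynomial-time algorithm that loses at most $1/2+\varepsilon$ nats per sample. It also collects a fraction $\rho\approx0.786$ of the benchmark, less $\varepsilon$ per sample. The number of periods it needs is independent of $k$ and of the period length. That number is exponential in a polynomial of $s/\varepsilon$ in general, and polynomial if the periods are shuffled or i.i.d. Both constants are optimal as $k\to\infty$ with $P=e^{o(k)}$, even with unlimited computation. No ratio above $1-1/e$ can be guaranteed for all $k$ and $s$ by deterministic algorithms, or by any algorithm for general monotone submodular utilities.

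## I. Introduction

Monitoring instruments often stay in the field through many daily or annual cycles, while carrying supplies for only a few physical samples. Each sample must be taken or forgone on the spot. Since the cycles repeat, it is natural to use the early ones to decide what is worth sampling in the later ones.

Flaspohler, Roy and Girdhar [1] turned this idea into the *periodic secretary algorithm*. It stores one reference period, then accepts observations whose marginal utility nearly matches the best in that period. Their analysis treats later periods as copies of the first with independent Gaussian noise. The stated guarantee is $1-1/e$ times the optimum, less a per-sample term that grows with the noise. It is scaled down further when there are fewer periods than samples.

Real periods need not be small perturbations of one another. At a coastal observatory, one warm winter shifts hundreds of consecutive readings, and the climate drifts from year to year. A weaker property may survive: a typical year contains *some* informative set of $k$ sampling occasions, recognizable in hindsight. How much of that information can an irrevocable sampler collect if this is all that repeats?

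For the entropy utility of [1], we answer this question exactly in the limit of many periods and large budgets. The contributions are the following.

- We give an algorithm whose guarantee is an explicit function $\psi$ of the per-period optima (Theorem 1). It needs bounded signal-to-noise ratio and enough periods, but no statistical model. Up to $\varepsilon$ per sample, it loses at most half a nat per sample and has ratio $\rho\approx0.786$.
- We show that the whole function $\psi$ is optimal for large $k$ and subexponentially many periods, even for i.i.d. periods of known law (Theorem 2).
- We show that passing $1-1/e$ in the worst case requires both randomization and more structure than submodularity (Theorem 3).

## II. Related Work

Offline, greedy selection gives ratio $1-1/e$ for monotone submodular utilities [2] and is the standard method for Gaussian process design [3]. Nikolov [4] maximizes a $k\times k$ log-determinant to within $\ln(k^k/k!)\le k$, and Li and Xie [5] refine this. Our potential function comes from offline rounding by conditional expected determinants [4], [6], [7], and we bound it by a capacity argument in the style of Gurvits [8]. The function $\psi$ is the Verdú–Shamai formula for the log-determinant of a square random channel [9]. We claim no novelty for these offline ingredients. Offline rounding chooses from a known pool, whereas here the pool has already passed and may never recur.

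For streams in uniformly random order, the submodular secretary problem [10], [11] has optimal limiting ratio $1-1/e$, by recent work of Abdi et al. [12]. Their benchmark is the optimum of the whole stream, so they assume more than we do and compete with more. Our hard streams share an idea with their latent-group construction, which they adapt from Udwani and Wajc: a complete group exists but cannot be identified in time.

Kesselheim et al. [13] and Vardi [14] study other random arrival models. Buchbinder et al. [15] allow adversarial order but let the algorithm discard samples. Our random choice of a reference window is the selective prediction device of Drucker [16] and Qiao and Valiant [17], applied to matrices. The new step is to show that a forecast of constant accuracy suffices for all $k$ adaptive decisions.

## III. Technical Background

### A. The entropy utility

Given a kernel $\kappa$ and measurement noise variance $\sigma^2$, represent the observations by vectors with $\langle v_i,v_j\rangle=\kappa(x_i,x_j)/\sigma^2$. We identify observations with their vectors, allowing repetitions, and put
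$$M_A=I+\sum_{v\in A}vv^\top,\qquad f(A)=\ln\det M_A .$$
The information gain of $A$ is $f(A)/2$ nats. This is the entropy of the measurements minus the entropy of their noise. The function $f$ is monotone and submodular.

On matrices with at most $k$ columns,
$$X\mapsto\ln\det(I+XX^\top)\quad\text{is }\sqrt k\text{-Lipschitz in the Frobenius norm.}\tag{1}$$
Indeed, the gradient $2(I+XX^\top)^{-1}X$ has rank at most $k$ and singular values at most $1$.

For $u\ge0$ define
$$\psi(u)=\min_{w>0}\big[\ln(1+w(e^u-1))+w-1-\ln w\big],\qquad \rho=\inf_{u>0}\frac{\psi(u)}u .$$
The minimizer $w\in(0,1]$ solves $(e^u-1)w^2+w=1$, which gives
$$\psi=w-1-2\ln w,\qquad u=\ln(1-w+w^2)-2\ln w,\qquad \psi'(u)=1-w+w^2\in[\tfrac34,1].$$
Hence $u-\psi(u)$ increases from $0$ to $1$, and
$$\max(\rho u,\ u-1)\le\psi(u)\le u.\tag{2}$$
The derivative shows that $\rho\ge3/4$. Numerically, $\rho=0.7862\ldots$, attained near $u=2.1$.

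### B. Expected determinants

Fix a positive semidefinite matrix $C$ and let $g_1,g_2,\ldots$ be independent $\mathcal N(0,C)$ vectors. Define
$$D_r(A)=\mathbb E\det\Big(M_A+\sum_{i=1}^r g_ig_i^\top\Big).$$
Since $\mathbb E\det(X+gg^\top)=(1+\partial_z)\det(X+zC)|_{z=0}$, iteration gives
$$D_r(A)=r!\,[z^r]\ e^z\det(M_A+zC),\tag{3}$$
where $[z^r]$ extracts a coefficient. We also use
$$G(C)=\min_{w>0}\big[\ln\det(I+wkC)+k(w-1-\ln w)\big].$$
This is concave in $C$, being a minimum of concave functions. Finally, we give symmetric matrices the Euclidean norm
$$\|X\|_k^2=(\operatorname{tr}X)^2+k\|X\|_F^2 .$$

## IV. Proposed Model

The stream consists of $P$ periods of $T$ observations each. Padding with zero vectors lets us assume $T\ge k$. Every vector satisfies $|v|^2\le s$, where $s\ge1$ bounds the signal-to-noise ratio. The algorithm knows $P,T,k,s$ and the kernel. It accepts or rejects each observation on arrival, and may accept at most $k$.

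In the **arbitrary** model, the stream is any sequence fixed before the algorithm tosses its coins. In the **shuffled** model, arbitrary periods arrive in uniformly random order, each keeping its internal order. The experiments of [1] permute years in this way. By conditioning, the shuffled model includes i.i.d. periods with any dependence inside a period.

Let $V_p$ be the largest utility of $k$ observations from period $p$. The benchmark is $\bar V=\frac1P\sum_pV_p$.

## V. Proposed Sampling Algorithm

The algorithm forecasts a covariance matrix $C$ from a reference window. It then values each unused sampler as a future draw from $\mathcal N(0,C)$. Given $\varepsilon\in(0,1]$, set
$$\lambda=\frac\varepsilon7,\quad J=\Big\lceil\frac{26}\lambda\ln\frac{2s}\lambda\Big\rceil,\quad b=J+1,\quad \eta^2=\frac{\lambda^4}{72s^3},\quad h=\Big\lceil\frac{4b}{\eta^2}\Big\rceil .$$

**Windows.** We choose consecutive windows $W_0,\ldots,W_J$, each containing the same number of periods.

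- In the arbitrary model, assume $P\ge P_0:=4b^h/\eta$. Draw a uniform period among the first $b^h\lfloor P/b^h\rfloor$. Let $B_0\supset\cdots\supset B_h$ be the aligned intervals of lengths $b^h,b^{h-1},\ldots,1$ that contain it. Draw $\ell$ uniformly from $\{0,\ldots,h-1\}$ and cut $B_\ell$ into $b$ equal windows.
- In the shuffled model, assume $P\ge P_0:=b\lceil4/\eta^2\rceil$. Use the first $b$ windows of $\lfloor P/b\rfloor$ periods.

**Summaries.** For a period $p$ with vectors $v_1,\ldots,v_T$, maximize
$$G\Big(\frac1k\sum_i y_iv_iv_i^\top\Big)\quad\text{over } y\in[0,1]^T\text{ with }\sum_i y_i=k$$
to within $\lambda k$, by a fixed rule depending only on the period's Gram matrix. In the resulting matrix, lower every eigenvalue above $s/(\lambda k)$ to that level. Call the outcome $C_p$, and write $C(W)$ for the average of the $C_p$ over a window $W$.

**Algorithm 1: Forecast-and-complete sampling**

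1. Choose the windows, and reject everything through the end of $W_0$.
2. Set $C=C(W_0)$ and $A=\emptyset$.
3. While $r=k-|A|$ is positive, accept an arriving $v$ exactly when
$$R_A(v):=\frac{D_{r-1}(A+v)}{D_r(A)}\ge e^{-\lambda}.$$

The summaries are concave programs, and (3) evaluates the rule. All computations take place in the span of the vectors seen so far, so the algorithm runs in polynomial time in the real-arithmetic model.

## VI. Theoretical Algorithm Performance

Each acceptance lowers the potential $\ln D_{k-|A|}(A)$ by at most $\lambda$. We must therefore show that the potential starts high and that almost all samplers get used. Four lemmas lead to Theorem 1. Lemmas 1, 2 and 4 are proved in the Appendix.

**Lemma 1.** Every summary satisfies
$$G(C_p)\ge k\psi(V_p/k)-2\lambda k,\qquad \operatorname{tr}C_p\le s,\qquad \|C_p\|_k^2\le2s^2/\lambda .$$
For every positive semidefinite $C$,
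$$G(C)\le\ln D_k(\emptyset)\le G(C)+\ln(k!\,e^k/k^k).$$

Lemma 1 controls the initial potential. The next lemma describes the acceptance test at every state.

**Lemma 2.** Let $r=k-|A|\ge1$. There is a matrix $0\preceq Q\preceq I$ such that, for all vectors $v$ and symmetric matrices $X$,
$$R_A(v)=\frac{1+v^\top Qv}{1+\operatorname{tr}QC},\qquad |\operatorname{tr}QX|\le\sqrt2\,\|X\|_k .$$
Moreover, $R_A(v)\le2$ for $v\in A$. If $r\ge2$, then for all $v,v'$,
$$(r-1)R_{A+v'}(v)\le rR_A(v).\tag{4}$$

Inequality (4) says that a rejected observation stays unattractive until many more samples have been taken. This lets us judge a whole window from its final state.

**Lemma 3.** Suppose a window $W$ after $W_0$ has $\|C(W)-C\|_k\le\lambda/6$. Then the number of unused samplers shrinks during $W$ by a factor of at least $1+\lambda/12$.

**Proof.** Suppose the window ends with sample set $A$ and $r\ge1$ unused samplers, after $t$ acceptances within it. Take $Q$ from Lemma 2 for this $A$.

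An observation $v$ rejected during $W$ was tested when at most $r+t$ samplers remained. Repeated use of (4) gives $R_A(v)\le(1+t/r)e^{-\lambda}$. The $t$ accepted observations have $R_A(v)\le2$.

For a period $p\in W$ we have $C_p\preceq\frac1k\sum_i y_iv_iv_i^\top$, with $y_i\le1$ and $\sum_i y_i=k$. Hence
$$\frac{1+\operatorname{tr}QC_p}{1+\operatorname{tr}QC}\le\frac1k\sum_i y_iR_A(v_i)\le\Big(1+\frac tr\Big)e^{-\lambda}+\frac{2t}k\le1-\frac\lambda2+\frac{3t}r .$$
Average over $p\in W$. By Lemma 2, the left side is then at least $1-\sqrt2\lambda/6\ge1-\lambda/4$. Thus $t\ge\lambda r/12$. ∎

It remains to show that most windows resemble the reference window.

**Lemma 4.** Attach to each period a fixed vector $\xi_p$ of norm at most $1$ in a Euclidean space. Let $\bar\xi$ be their mean and $\xi(W)$ their mean over $W$. In either model,
$$\mathbb E\|\xi(W_j)-\xi(W_0)\|^2\le\eta^2\ \text{ for all }j,\qquad \|\mathbb E\,\xi(W_0)-\bar\xi\|\le\eta .$$

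**Theorem 1.** Suppose $|v|^2\le s$ throughout the stream and $P\ge P_0$. Then for every $k$ and $T$, Algorithm 1 satisfies
$$\mathbb Ef(A)\ \ge\ \frac1P\sum_pk\,\psi(V_p/k)-\varepsilon k\ \ge\ \max(\rho\bar V,\ \bar V-k)-\varepsilon k .$$
Here $P_0=\exp(\tilde O(s^3/\varepsilon^5))$ in the arbitrary model and $P_0=\tilde O(s^3/\varepsilon^5)$ in the shuffled model, where $\tilde O$ hides logarithms of $s/\varepsilon$.

**Proof.** Let $r$ be the number of samplers left at the end. For $M\succeq I$ we have $\det(M+gg^\top)\le(1+|g|^2)\det M$. Since $\operatorname{tr}C\le s$, it follows that $D_r(A)\le(1+s)^re^{f(A)}$. The acceptance rule and Lemma 1 now give
$$f(A)\ge G(C)-\lambda k-sr.\tag{5}$$

Apply Lemma 4 to the scalars $\psi(V_p/k)/s\in[0,1]$. With concavity of $G$, Lemma 1 and $s\eta\le\lambda$, this gives
$$\mathbb E\,G(C)\ge\frac1P\sum_pk\,\psi(V_p/k)-3\lambda k.\tag{6}$$

Call $W_j$ bad if $\|C(W_j)-C\|_k>\lambda/6$. Apply Lemma 4 to the matrices $C_p/\sqrt{2s^2/\lambda}$. By Markov's inequality, each window is bad with probability at most $72s^2\eta^2/\lambda^3=\lambda/s$. So more than $J/2$ of $W_1,\ldots,W_J$ are bad with probability at most $2\lambda/s$. Otherwise Lemma 3 gives
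$$r\le k(1+\lambda/12)^{-J/2}\le ke^{-\lambda J/26}\le\frac{\lambda k}{2s}.$$
Hence $s\,\mathbb Er\le3\lambda k$. Together with (5) and (6), the total error is at most $7\lambda k=\varepsilon k$. The second inequality follows from (2). ∎

When the data really are close to periodic, we can also compete with the optimum $A^*$ of the whole stream, as in [1].

**Corollary 1.** Let $\zeta$ be the largest distance between two vectors that occupy the same position in different periods. If $P\ge kP_0$ in the arbitrary model, one can achieve
$$\mathbb Ef(A)\ge\rho f(A^*)-k(\zeta+\varepsilon).$$
For i.i.d. periods the same holds with the shuffled value of $P_0$ and with expectations on the right.

**Proof.** Merge the periods in groups of $k$, ignoring any remainder. Each group contains distinct observations in the same positions as those of $A^*$. By (1), their utility is at least $f(A^*)-k\zeta$. Apply Theorem 1 to the groups. ∎

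## VII. Worst-Case Streams

### A. The function $\psi$ is optimal

**Theorem 2.** Fix $u,\varepsilon>0$ and put $a=e^u-1$. There is $c>0$ such that the following holds for all large $k$ and all $P\le e^{ck}$. There is a distribution on periods, with $T=O(k)$, $|v|^2=a$ and $V_p=ku$ always, such that on $P$ independent periods every online algorithm has
$$\mathbb Ef(A)\le k(\psi(u)+\varepsilon).$$
The algorithm may know the distribution and use unlimited computation.

**Proof.** *The stream.* Fix a large integer $m$ and let $k\ge2m$. Each period draws $m^{m-1}$ independent Haar matrices from $SO(k)$, which we call bases. Split the column positions into $m$ blocks of size at most $\lceil k/m\rceil$.

All bases start alive, and the period has $m$ stages. Stage $j$ presents block $j$ of every live basis, scaled by $\sqrt a$. After each stage $j<m$, a uniformly random $1/m$ fraction of the live bases stays alive. One basis is presented in full, and no vector adds more than $u$, so $V_p=ku$.

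*Reduction to scattered sets.* Call a sample lucky if its basis survives into the next stage. Given everything up to the end of its stage, this has probability at most $1/m$. Lucky samples therefore contribute at most $ku/m$ in expectation.

Every other sample lies in the last presented block of its basis. These samples form a *scattered* set, meaning at most $k$ columns with at most $\lceil k/m\rceil$ from each basis.

*One scattered set.* Fix the indices of a scattered set $S$. Any $n<k$ columns of a basis have the law of $\Gamma(\Gamma^\top\Gamma)^{-1/2}$, where $\Gamma$ is $k\times n$ with independent $\mathcal N(0,1/k)$ entries. Applying $(x-1)^2\le(x^2-1)^2$ to the singular values of $\Gamma$ gives
$$\mathbb E\|\Gamma-\Gamma(\Gamma^\top\Gamma)^{-1/2}\|_F^2\le\mathbb E\|\Gamma^\top\Gamma-I\|_F^2=\frac{n(n+1)}k .$$
Summed over the bases, this is at most $\lceil k/m\rceil+1\le2k/m$. By (1), replacing the columns of $S$ with Gaussian ones changes the expected utility by at most $k\sqrt{2a/m}$.

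Now take $C=aI_k/k$, for which $G(C)=k\psi(u)$. Monotonicity, Jensen's inequality and the upper bound in Lemma 1 give
$$\mathbb Ef(S)\le k\psi(u)+k\sqrt{2a/m}+O(\ln k).$$

*All scattered sets.* Consider a function of independent Haar matrices in $SO(k)$ that is $\Lambda$-Lipschitz for the $\ell_2$-sum of the Frobenius metrics. It exceeds its mean by $t$ with probability at most $\exp(-(k-2)t^2/(24\Lambda^2))$ [18, Theorem 5.17].

By (1) we may take $\Lambda^2=ak$, and we set $t=k/m$. There are at most $(Pm^mk)^k$ scattered sets. With $c=1/(48am^2)$, the union bound
$$(Pm^mk)^k\exp\Big(-\frac{k(k-2)}{24am^2}\Big)$$
tends to $0$. Since $f(A)\le ku$ always,
$$\frac{\mathbb Ef(A)}k\le\psi(u)+\sqrt{2a/m}+\frac{1+u}m+o(1).$$
Choose $m$ large, then $k$ large. ∎

Choosing $u$ to minimize $\psi(u)/u$ shows that $\rho$ is optimal. Letting $u\to\infty$ shows that the loss of $k$ in $f$, which is half a nat per sample, is optimal.

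The obstruction persists for the squared exponential kernel used in [1], in dimension $k$ and at a larger constant signal-to-noise ratio. Use inputs $\sqrt\alpha\,x$, where $x$ ranges over the unit columns above and $0<\alpha\le1$. With unit length scale and signal-to-noise ratio $ae^\alpha/\alpha$, the Gram entries are $(a/\alpha)e^{\alpha\langle x,x'\rangle}$.

This Gram matrix is the previous one, plus a constant matrix, plus a positive semidefinite matrix with diagonal at most $a\alpha$. Every utility therefore rises by between $0$ and $\ln(1+ka/\alpha)+ka\alpha$. This is at most $\varepsilon k$ for small $\alpha$ and large $k$.

### B. Two barriers at $1-1/e$

**Theorem 3.** The following hold for every $P$.

(a) For every $k$, every $V>0$ and every deterministic algorithm, some stream with $T=k(k+1)$, $s=2^ke^V$ and all $V_p\ge V$ forces
$$f(A)\le\big(1-(1-1/k)^k\big)V+k\ln2 .$$

(b) For every $\varepsilon>0$ and all large $k$, there are a coverage utility and a random stream with all $V_p=k$ on which every algorithm has expected utility at most $(1-1/e+\varepsilon)k$.

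**Proof.** (a) Use only multiples of orthonormal vectors $e_1,\ldots,e_k$, so that $M_A=\operatorname{diag}(e^{\ell_1},\ldots,e^{\ell_k})$. Put $\Delta=\max(V-f(A),0)/k$ and present the list
$$\sqrt{e^{\ell_i+\Delta}-1}\;e_i,\qquad i=1,\ldots,k.$$
After each acceptance, recompute the list and restart it. Once a list is completed, pad the period with zeros. There are at most $k$ restarts, so each period contains a complete list, whose utility is at least $V$.

An acceptance gains at most $\Delta+\ln2$. The map $x\mapsto x+\max(V-x,0)/k$ is nondecreasing, so by induction $j$ acceptances give at most $(1-(1-1/k)^j)V+j\ln2$. It also follows that $\ell_i+\Delta\le V+k\ln2$, which gives the bound on $s$. Because the algorithm is deterministic, this stream can be fixed in advance.

(b) Keep the arrival pattern of Theorem 2. If $A$ has $n_\beta$ columns from basis $\beta$, give it utility $k[1-\prod_\beta(1-n_\beta/k)]$. This is a coverage function: mark one independent uniform column in each basis, and take $k$ times the probability that $A$ contains a marked column.

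A full basis has utility $k$. A scattered set has $n_\beta/k\le2/m$, so its utility is at most $k(1-e^{-1/(1-2/m)})$. Lucky samples add at most $k/m$ in expectation. Take $m$ large. ∎

## VIII. Discussion and Conclusion

Given enough periods and bounded signal-to-noise ratio, an irrevocable sampler needs no model of how the periods vary. In the limit, its worst-case guarantee on arbitrary streams equals the best one available for i.i.d. periods of known law. By Theorem 3, a deterministic rule such as the periodic secretary algorithm cannot match this on arbitrary streams.

The results identify limiting constants, and our values of $P_0$ are far too large for a deployment of a few years. The error $\varepsilon k$ is additive, so a ratio near $\rho$ requires $\varepsilon$ to be small compared with $\bar V/k$. The hard streams of Theorem 2 are high-dimensional and dependent within a period. It remains open how fast the optimum is approached as $P$ grows, and whether independent noise permits a better constant.

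## References

[1] G. Flaspohler, N. Roy, Y. Girdhar. Near-optimal irrevocable sample selection for periodic data streams with applications to marine robotics. arXiv:1711.10945.

[2] G. Nemhauser, L. Wolsey, M. Fisher. An analysis of approximations for maximizing submodular set functions I. *Math. Program.*, 1978.

[3] A. Krause, A. Singh, C. Guestrin. Near-optimal sensor placements in Gaussian processes. *JMLR*, 2008.

[4] A. Nikolov. Randomized rounding for the largest simplex problem. *STOC*, 2015.

[5] Y. Li, W. Xie. Best principal submatrix selection for the maximum entropy sampling problem. arXiv:2001.08537.

[6] M. Singh, W. Xie. Approximation algorithms for D-optimal design. *Math. Oper. Res.*, 2020.

[7] L. C. Lau, R. Wang, H. Zhou. Experimental design using interlacing polynomials. arXiv:2410.11390.

[8] L. Gurvits. Van der Waerden/Schrijver–Valiant like conjectures and stable (aka hyperbolic) homogeneous polynomials. *Electron. J. Combin.*, 2008.

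[9] S. Verdú, S. Shamai. Spectral efficiency of CDMA with random spreading. *IEEE Trans. Inf. Theory*, 1999.

[10] M. Bateni, M. Hajiaghayi, M. Zadimoghaddam. Submodular secretary problem and extensions. *ACM Trans. Algorithms*, 2013.

[11] T. Kesselheim, A. Tönnis. Submodular secretary problems: cardinality, matching, and linear constraints. arXiv:1607.08805.

[12] H. Abdi, K. Banihashem, M. Hajiaghayi, S. Kintali, D. Mittal. Optimal submodular secretary and beyond. arXiv:2611.17292.

[13] T. Kesselheim, R. Kleinberg, R. Niazadeh. Secretary problems with non-uniform arrival order. *STOC*, 2015.

[14] S. Vardi. The returning secretary. *STACS*, 2015.

[15] N. Buchbinder, M. Feldman, R. Schwartz. Online submodular maximization with preemption. arXiv:1501.05801.

[16] A. Drucker. High-confidence predictions under adversarial uncertainty. *ACM Trans. Comput. Theory*, 2013.

[17] M. Qiao, G. Valiant. A theory of selective prediction. *COLT*, 2019.

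[18] E. Meckes. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge, 2019.

[19] W. Hoeffding. On the distribution of the number of successes in independent trials. *Ann. Math. Statist.*, 1956.

[20] J. Borcea, P. Brändén, T. Liggett. Negative dependence and the geometry of polynomials. *J. Amer. Math. Soc.*, 2009.

[21] N. Anari, S. Oveis Gharan, A. Rezaei. Monte Carlo Markov chain algorithms for sampling strongly Rayleigh distributions and determinantal point processes. *COLT*, 2016.

## IX. Appendix

**Proof of Lemma 1.** Let $y$ be the indicator of an optimal $k$-set in the period. Write the $k$ largest eigenvalues of $\sum_i y_iv_iv_i^\top$ as $e^{u_i}-1$, so that $\sum_iu_i=V_p$.

The minimum defining $G$ is attained at some $w\le1$. For such $w$, the map $u\mapsto\ln(1-w+we^u)$ is convex. By Jensen's inequality, this $y$ has objective value at least $k\psi(V_p/k)$.

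Approximate maximization loses at most $\lambda k$. Lowering an eigenvalue $c$ to $c_0=s/(\lambda k)$ costs at most $\ln(c/c_0)\le c/c_0$ for every $w$. The trace is at most $s$, so these costs total at most $\lambda k$. Also $\|C_p\|_k^2\le s^2+kc_0s\le2s^2/\lambda$.

For the second claim, put $F(z)=e^z\det(I+zC)$. Substituting $z=wk$ gives
$$\min_{z>0}F(z)/z^k=e^{G(C)}e^k/k^k .$$
The coefficients of $F$ are nonnegative, so (3) gives the upper bound.

For the lower bound, let $c_i$ be the eigenvalues of $C$ and choose $z>0$ with $z+\sum_i zc_i/(1+zc_i)=k$. Let $Y$ be the sum of independent variables: one Poisson with mean $z$, and Bernoullis with means $zc_i/(1+zc_i)$. By (3),
$$\Pr(Y=k)=\frac{z^kD_k(\emptyset)}{k!\,F(z)}.$$
Among sums of $n$ independent Bernoulli variables with integer mean $k$, the binomial minimizes the probability of the value $k$ [19, Theorem 5]. Approximating the Poisson variable by binomials of the same mean gives $\Pr(Y=k)\ge k^ke^{-k}/k!$. Hence $D_k(\emptyset)\ge e^{G(C)}$. ∎

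**Proof of Lemma 2.** Put
$$M=M_A+\sum_{i=1}^{r-1}g_ig_i^\top,\qquad Q=\frac{\mathbb E[\det(M)\,M^{-1}]}{\mathbb E\det M}.$$
The matrix determinant lemma gives
$$D_{r-1}(A+v)=D_{r-1}(A)(1+v^\top Qv),\qquad D_r(A)=D_{r-1}(A)(1+\operatorname{tr}QC).$$
This proves the formula for $R_A$.

The matrix $M-I$ is positive semidefinite with rank less than $k$. Thus $0\preceq Q\preceq I$ and $\|I-Q\|_F^2\le\operatorname{tr}(I-Q)\le k$. It follows that
$$|\operatorname{tr}QX|\le|\operatorname{tr}X|+\sqrt k\,\|X\|_F\le\sqrt2\,\|X\|_k .$$
If $v\in A$, then $M\succeq I+vv^\top$. So $v^\top Qv\le1$ and $R_A(v)\le2$.

For (4) we use the following fact [20], [21]. If $L$ is positive definite, the measure on $r$-subsets $B$ proportional to $\det L_B$ is strongly Rayleigh. In particular, any two elements are negatively correlated.

Take the ground set $\{v,v',g_1,\ldots,g_n\}$. Let $K$ be the Gram matrix of these vectors after multiplication by $M_A^{-1/2}$. Put $L=H(I+K)H$, where $H=\operatorname{diag}(1,1,n^{-1/2},\ldots,n^{-1/2})$.

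For $U\subseteq\{v,v'\}$, let $Z_U$ be the total weight of the $r$-subsets that meet $\{v,v'\}$ exactly in $U$. Negative correlation says
$$Z_{\{v,v'\}}Z_\emptyset\le Z_{\{v\}}Z_{\{v'\}}.$$
With $j=r-|U|$, the strong law for U-statistics gives, as $n\to\infty$,
$$Z_U\det M_A=n^{-j}\sum_{B\subseteq[n],\,|B|=j}\det\Big(M_{A+U}+\sum_{i\in B}g_ig_i^\top\Big)\longrightarrow\frac{D_j(A+U)}{j!}.$$
Therefore
$$(r-1)\,D_{r-2}(A+v+v')\,D_r(A)\le r\,D_{r-1}(A+v)\,D_{r-1}(A+v'),$$
which is (4). ∎

**Proof of Lemma 4.** In the shuffled model, each window is a uniform subset of at least $4/\eta^2$ periods. So $\xi(W_j)$ has mean $\bar\xi$ and mean squared deviation at most $\eta^2/4$. Both claims follow.

In the arbitrary model, $\xi(B_0),\ldots,\xi(B_h)$ is a martingale in the unit ball. Its increments are orthogonal, so
$$\sum_{i=0}^{h-1}\mathbb E\|\xi(B_{i+1})-\xi(B_i)\|^2\le1 .$$
Given $B_\ell$, the interval $B_{\ell+1}$ is uniform among $W_0,\ldots,W_J$. Averaging over $\ell$ gives, for each $j$,
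$$\mathbb E\|\xi(W_j)-\xi(B_\ell)\|^2\le b/h\le\eta^2/4 .$$
The triangle inequality gives the first claim.

For the second, $\mathbb E\,\xi(W_0)$ is within $\eta/2$ of $\mathbb E\,\xi(B_\ell)$. The latter is the mean over the first $b^h\lfloor P/b^h\rfloor$ periods, which is within $2b^h/P\le\eta/2$ of $\bar\xi$. ∎
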